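# Optimal dimension-free rates for auxiliary principle methods in monotone equilibrium problems and convex-concave games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast a monotone equilibrium problem can be solved from the sections $F(x,\cdot)$ and $F(\cdot,x)$ of its bifunction, as in the auxiliary principle. The feasible set is a ball of radius $R$ in an infinite-dimensional Hilbert space. The bifunction satisfies the Blum-Oettli conditions and a Lipschitz-type inequality with a modulus $\omega$. We prove that the best worst-case value of the gap function after $N$ rounds has order $\delta\omega(\delta)$, where $\delta=R/\sqrt{N+1}$. The extragradient method attains this order. The lower bound holds for convex-concave zero-sum games and for random methods, even if each round discloses all sections over a finite-dimensional subspace. Versions of it hold in dimension polynomial in $N$ when the queries have bounded dimension. In particular, for Lipschitz games, exact auxiliary problems and best responses improve the worst-case error of subgradient projection by at most a constant factor.

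**MSC:** 90C33; 90C60; 47H05; 91A05

**Keywords:** equilibrium problem; auxiliary principle; extragradient method; saddle point; lower complexity bound

## 1 Introduction

Since the work of Blum and Oettli [1], the equilibrium problem has served as a common form for convex minimization, monotone variational inequalities, and zero-sum games; see [2] for a survey. Three kinds of iterative steps are in wide use. A projection step needs one subgradient of the bifunction. A step of the auxiliary principle [3, 4] freezes one variable and solves a convex program in the other. An implicit step [5] calls a resolvent, which is itself the solution of an equilibrium problem.

Yao, Liou, Zhu, Lo, and Wu [6] start from the view that projection techniques do not carry over to equilibrium problems, and that the auxiliary principle should replace them. Their algorithm then treats the bifunction implicitly. This raises two questions. How much does an exact convex subproblem gain over a subgradient? And how many such subproblems does one resolvent cost? We answer both questions in the worst case for Lipschitz bifunctions on a Hilbert ball, as part of a result for general moduli.

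Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $F:C\times C\to\mathbf R$, put

$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{Gap}_F(x)=\sup_{y\in C}F(y,x).$$

Under the usual conditions (H1)-(H4) of Section 2, the gap function is nonnegative and vanishes exactly on $\mathrm{EP}(F)$. The resolvent $T_rx$ is the point $p\in C$ with

$$F(p,y)+\frac1r\langle y-p,p-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

For a nonexpansive $S$ and a monotone Lipschitz $A$, the scheme of [6] reads

$$\begin{cases}u_n=T_{r_n}x_n,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(u_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$

Thus $A$ is handled by the extragradient step of Korpelevich [7], and $F$ by its resolvent. The extragradient step also has a version for $F$, built from two auxiliary problems [8, 9]. Its analysis rests on a Lipschitz-type condition [4], which we use in the form

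$$F(x,z)-F(x,y)-F(y,z)\le\omega(\|x-y\|)\,\|y-z\|,\quad\forall x,y,z\in C.\tag{1.3}$$

The choice $\omega(t)=Lt$ implies the condition of [4]. If every $F(x,\cdot)$ is $M$-Lipschitz, then (1.3) holds with $\omega\equiv2M$. For operators, Nemirovski obtained the following rate.

**Theorem 1.1** ([10]) *Let $C\subset\mathbf R^m$ be compact and convex with diameter $D$. Let $A$ be monotone with $\|Ax-Ay\|\le L\|x-y\|^\nu$, where $0\le\nu\le1$. With suitable step sizes, the average $\bar x$ of $N$ extragradient iterates satisfies $\sup_{y\in C}\langle Ay,\bar x-y\rangle=O(LD^{1+\nu}N^{-(1+\nu)/2})$.*

See [11] for extensions to bifunctions. In the other direction, Nemirovski and Yudin proved the following.

**Theorem 1.2** ([12]) *Let a deterministic method use $N$ values and subgradients to minimize convex $M$-Lipschitz functions on a Euclidean ball of radius $R$ and dimension greater than $N$. Then its worst-case error is at least $cMR/\sqrt N$, where $c>0$ is absolute.*

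Theorem 1.2 depends on the information being local, and a section is not local. For $F(x,y)=\varphi(y)-\varphi(x)$, one section discloses $\varphi$ up to a constant. The directional derivative $F(x,y)=\varphi'(x;y-x)$ hides $\varphi$ from a method that sees only $F(x,\cdot)$, but $F(\cdot,y)$ discloses it. In a zero-sum game both sections are available, one to each player.

The dimension-free lower bounds that we know for partial proximal steps come from bilinear couplings [13–15]. They correspond to $\omega(t)=Lt$ and give the order $1/N$. The bound of [16] for best responses concerns the number of pure strategies in a matrix game.

There are good reasons to expect sections to beat the order $1/\sqrt N$ for Lipschitz games. Separable nonsmooth terms cancel from (1.3). The directional derivative of a finite convex-concave function on $\mathbf R^m\times\mathbf R^k$ is always separable [17, Theorem 35.6]. For sums of Lipschitz convex functions, proximal steps on the summands do improve $1/\sqrt N$ to $1/N$ [18].

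In this paper, we show that no such gain is possible. On a ball in infinite or sufficiently large dimension, the extragradient method is optimal up to an absolute constant for every modulus $\omega$, among all methods that use sections. The upper bound (Theorem 3.2) is essentially known from [10, 11]. Our contribution is the lower bound (Theorems 3.3 and 3.7).

The proof borrows shifted maxima and random hidden directions from [12, 18, 19]. It also uses the classical game in which the larger number wins; see [20] for its role in learning theory. The new device is a chain of convex functions of constant height. It turns that game into a convex-concave function on all of $H\times H$ whose sections disclose only one hidden direction per round.

## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$, and consider the following conditions on $F$:

(H1) $F$ vanishes on the diagonal;

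(H2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ whenever $x,y,z\in C$;

(H4) every section $F(x,\cdot)$ is convex and lower semicontinuous.

We call $F$ *skew* if equality holds in (H2). A skew bifunction satisfying (H4) is the payoff of a symmetric convex-concave zero-sum game.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is positive and nonincreasing on $(0,\infty)$. Positive constants, $Lt^\nu$ with $0<\nu\le1$, and $\min\{Lt,M\}$ are examples. For $s>0$ and $t\ge0$,

$$\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\}.\tag{2.1}$$

Let $\mathcal F_\omega$ be the class of bifunctions satisfying (H1)-(H4) and (1.3).

**Definition 2.1** A *deterministic section method* works in rounds. In round $j$ it chooses a finite-dimensional linear subspace $L_j\subset H$. It is then told the functions $F(x,\cdot)$ and $F(\cdot,x)$ for every $x\in C\cap L_j$. After $N$ rounds it returns a point $\hat x_N\in C$. All its choices are arbitrary functions of the answers already received.

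The method is *pointwise* if each round asks only for the two sections at one point. A *random section method* is a deterministic one drawn at random, independently of $F$. We assume that $\hat x_N$ and the numbers $\|P_{L_j}v\|$, $v\in H$, are measurable for each fixed $F$.

Computation is free in this model. It therefore includes subgradient steps, auxiliary problems with any regularizer, best responses, exact line searches, and the exact solution of the problem restricted to a finite-dimensional subspace.

**Lemma 2.2** ([1, 5]) *Let $F$ satisfy* (H1)-(H4). *Then* (1.1) *has a unique solution for all $r>0$ and $x\in H$. Moreover, $x\in\mathrm{EP}(F)$ if and only if $x\in C$ and $\mathrm{Gap}_F(x)=0$.*

**Lemma 2.3** *Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous, let $\lambda>0$, and let $p$ minimize $\lambda\varphi+\frac12\|\cdot-x\|^2$ on $C$. Then*

$$2\lambda(\varphi(p)-\varphi(z))\le\|x-z\|^2-\|p-z\|^2-\|x-p\|^2,\quad\forall z\in C.$$

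*Proof* The minimized function is $1$-strongly convex, so its value at $z$ exceeds its minimum by at least $\frac12\|p-z\|^2$. □

For $0\le\eta<1$, call a set of unit vectors *$\eta$-orthogonal* if $|\langle v,v'\rangle|\le\eta$ for all distinct members $v,v'$.

**Lemma 2.4** (i) *If $Z$ is $\eta$-orthogonal and has $s$ elements, then for every $\xi\in H$ and every finite-dimensional subspace $L$,*

$$\sum_{v\in Z}\langle v,\xi\rangle^2\le(1+(s-1)\eta)\|\xi\|^2,\qquad\sum_{v\in Z}\|P_Lv\|^2\le(1+(s-1)\eta)\dim L.$$

(ii) *If $\eta>0$, $s\ge2$, and $m\ge4\eta^{-2}\log s$, then $\mathbf R^m$ contains an $\eta$-orthogonal set with $s$ elements.*

*Proof* The Gram matrix of $Z$ has norm at most $1+(s-1)\eta$, which gives the first inequality. Summing it over an orthonormal basis of $L$ gives the second.

For (ii), take $s$ independent uniform vectors in $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, the probability that some pair fails is less than $s^2e^{-m\eta^2/2}\le1$. □

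## 3 Main results

We begin with the extragradient method of [8, 9], with averaging and a step size adapted to $\omega$.

**Algorithm 3.1** Let $x_0\in C$ satisfy $\|x_0-z\|\le R$ for all $z\in C$. Given $K\ge1$, put $\rho=R/\sqrt K$ and $\lambda=\rho/\omega(\rho)$. For $0\le k<K$, define

$$\begin{cases}y_k=\operatorname{argmin}_{y\in C}\{\lambda F(x_k,y)+\frac12\|y-x_k\|^2\},\\ x_{k+1}=\operatorname{argmin}_{y\in C}\{\lambda F(y_k,y)+\frac12\|y-x_k\|^2\}.\end{cases}$$

Return $\bar y=(y_0+\dots+y_{K-1})/K$.

**Theorem 3.2** *Let $F\in\mathcal F_\omega$, $N\ge1$, and $\delta=R/\sqrt{N+1}$. With $K=\lfloor(N+1)/2\rfloor$, Algorithm 3.1 needs at most $N$ pointwise rounds, and*

$$\mathrm{Gap}_F(\bar y)\le3\delta\omega(\delta).$$

*Proof* The point $x_K$ need not be computed, so $2K-1\le N$ sections suffice.

Fix $z\in C$, and put $a=\|x_k-y_k\|$ and $b=\|y_k-x_{k+1}\|$. Apply Lemma 2.3 to $y_k$ with test point $x_{k+1}$, and to $x_{k+1}$ with test point $z$. Adding the two inequalities and using (1.3), we get

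$$-2\lambda F(y_k,z)\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+2\lambda\omega(a)b-a^2-b^2.$$

By (2.1), $\lambda\omega(a)\le\max\{\rho,a\}$. Hence the last three terms add up to at most $\lambda^2\omega(a)^2-a^2\le\rho^2$. From (H2) and (H4),

$$F(z,\bar y)\le-\frac1K\sum_{k<K}F(y_k,z)\le\frac{R^2+K\rho^2}{2\lambda K}=\rho\omega(\rho).$$

Since $K\ge(N+1)/3$, we have $\rho\le\sqrt3\delta$, and (2.1) gives the claim. □

Our main result is the matching lower bound.

**Theorem 3.3** *Let $C=\{x\in H:\|x\|\le R\}$, let $\omega$ be a modulus, let $N\ge1$ and $\beta\in(0,1)$, and put $\delta=R/\sqrt{N+1}$. Consider a section method with $N$ rounds, possibly random. Assume one of the following:*

(a) $\dim H=\infty$;

(b) *the method always has $\dim L_j\le Q$, where $Q\ge1$, and $\dim H\ge c_0Q^2N^7\log(2QN/\beta)$ for a suitable absolute constant $c_0$;*

(c) *the method is deterministic and pointwise, and $\dim H\ge100(N+1)$.*

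*Then there is a skew $F\in\mathcal F_\omega$, Lipschitz in each variable with constant $\frac2{13}\omega(\delta)$, such that with probability at least $1-\beta$,*

$$\mathrm{Gap}_F(\hat x_N)\ge\frac1{15}\,\delta\omega(\delta).$$

We first construct the bifunctions. Fix an integer $n\ge1$ and numbers $d>0$, $\gamma\ge0$, and $0\le\kappa\le1/100$. The *data* of the construction are nested, at most countable sets

$$Z_0\supset Z_1\supset\dots\supset Z_n,$$

with $Z_0$ being $(\kappa/n)$-orthogonal, together with distinct vectors $v_j\in Z_j$ for $1\le j\le n$. We call $(Z_0,\dots,Z_j,v_1,\dots,v_j)$ the *data of order $j$*. Define on $H$

$$\begin{aligned}t_j(x)&=\sup_{v\in Z_j}\langle v,x\rangle-2j\gamma&&(0\le j\le n),\\ \ell_0&=t_0-d,\\ \ell_j&=\max\{\ell_{j-1},\ \langle v_j,\cdot\rangle-2(j-1)\gamma\}&&(1\le j\le n),\\ h_j&=\max\{\ell_j,t_j\}&&(0\le j\le n).\end{aligned}$$

These functions are convex and $1$-Lipschitz. Those with index $j$ depend only on the data of order $j$.

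Both $t_j$ and $\langle v_j,\cdot\rangle-2(j-1)\gamma$ are at most $t_{j-1}$, so $h_j\le h_{j-1}$. Therefore

$$\ell_0\le\ell_1\le\dots\le\ell_n\le h_n\le\dots\le h_1\le h_0=\ell_0+d.\tag{3.1}$$

Write this chain as $\sigma_0\le\sigma_1\le\dots\le\sigma_J$, where $J=2n+1$. Put $p_i=\sigma_i-\sigma_{i-1}$ and $s_i=\sigma_i+\sigma_{i-1}$, and define

$$G(x,y)=\sum_{i=1}^Jp_i(x)\bigl(s_i(y)-s_i(x)\bigr),\quad x,y\in H.\tag{3.2}$$

To interpret $G$, let $x$ name a random number $X$, equal to $i$ with probability $p_i(x)/d$. Let $y$ independently name $Y$ in the same way. Then $G(x,y)$ equals $d^2(\Pr(X>Y)-\Pr(X<Y))$ plus the separable term $2d(\sigma_0(y)-\sigma_0(x))$.

**Lemma 3.4** (i) *$G$ is skew, and every $G(x,\cdot)$ is convex and $2d$-Lipschitz.*

(ii) *Let $1\le j\le n$. If $\ell_j(x)=h_j(x)$, then the data of order $j$ determine $G(x,\cdot)$ and $G(\cdot,x)$. This equality holds whenever $|\langle v,x\rangle|\le\gamma$ for all $v\in Z_j$.*

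(iii) *The point $y^*=-d(v_1+\dots+v_n)$ satisfies $\|y^*\|^2\le(1+\kappa)nd^2$ and*

$$G(y^*,x)\ge(1-2\kappa)d^2+2d\,\ell_n(x),\quad\forall x\in H.\tag{3.3}$$

*Proof* (i) Put $a_i=\sigma_i(x)-\sigma_i(y)$. Since $\sigma_J-\sigma_0$ is constant, $a_J=a_0$. Hence

$$G(x,y)+G(y,x)=-\sum_{i=1}^J(a_i-a_{i-1})(a_i+a_{i-1})=a_0^2-a_J^2=0.$$

The weights $p_i(x)$ are nonnegative and have sum $d$. Each $s_i$ is convex and $2$-Lipschitz. This proves (i).

(ii) If $\ell_j(x)=h_j(x)$, then $p_i(x)=0$ for $j<i\le J-j$, by (3.1). The remaining terms of (3.2) involve only $\ell_0,\dots,\ell_j$ and $h_j,\dots,h_0$. Thus $G(x,\cdot)$ is determined, and so is $G(\cdot,x)=-G(x,\cdot)$.

If $|\langle v,x\rangle|\le\gamma$ on $Z_j$, then

$$t_j(x)\le-(2j-1)\gamma\le\langle v_j,x\rangle-2(j-1)\gamma\le\ell_j(x),$$

so $h_j(x)=\ell_j(x)$.

(iii) Expanding $\|y^*\|^2$ gives the norm bound. We have $\langle v,y^*\rangle\le\kappa d$ for $v\in Z_0$, and $\langle v_j,y^*\rangle\le\kappa d-d$. Therefore $h_0(y^*)\le\kappa d$ and $\ell_n(y^*)\le\kappa d-d$. It follows that $s_i(y^*)\le2\kappa d$ for all $i$, and $s_i(y^*)\le2\kappa d-2d$ for $i\le n$. Thus

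$$\sum_ip_i(x)s_i(y^*)\le2\kappa d^2-2d\bigl(\ell_n(x)-\ell_0(x)\bigr).$$

On the other hand,

$$\sum_ip_i(x)s_i(x)=\sigma_J(x)^2-\sigma_0(x)^2=2d\,\ell_0(x)+d^2.$$

Subtracting gives $G(x,y^*)\le-(1-2\kappa)d^2-2d\,\ell_n(x)$, which is (3.3). □

Although the chain has about $2n$ members, the coupling between the two variables is bounded independently of $n$.

**Lemma 3.5** *For all $x,x',y,y'\in H$,*

$$|G(x,y)-G(x',y)-G(x,y')+G(x',y')|\le\min\{13\|x-x'\|,4d\}\,\|y-y'\|.\tag{3.4}$$

*Proof* The bound $4d\|y-y'\|$ follows from Lemma 3.4(i).

For the other bound we may assume that $Z_0$ is finite. Indeed, intersect every $Z_j$ with finite sets that contain $v_1,\dots,v_n$ and increase to $Z_0$. The resulting bifunctions converge pointwise to $G$.

Put $a_i=\sigma_i(x)-\sigma_i(x')$ and $b_i=\sigma_i(y)-\sigma_i(y')$. Since $a_0=a_J$ and $b_0=b_J$, we may read indices modulo $J$. By (3.2), the expression inside the absolute value in (3.4) equals

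$$B(a,b):=\sum_{i=1}^J(a_i-a_{i-1})(b_i+b_{i-1})=\sum_{i=1}^Ja_i(b_{i-1}-b_{i+1}).$$

The form $B$ is antisymmetric. For an interval $I=\{k,\dots,k'\}\subset\{1,\dots,J\}$,

$$B(\mathbf 1_I,b)=b_{k-1}+b_k-b_{k'}-b_{k'+1}.$$

Consequently, for any two partitions $\{I\}$ and $\{I'\}$ of $\{1,\dots,J\}$ into intervals, the matrix $(B(\mathbf 1_I,\mathbf 1_{I'}))$ has absolute row and column sums at most $4$. Schur's test gives

$$\Bigl|B\Bigl(\sum_I\mu_I\mathbf 1_I,\sum_{I'}\mu'_{I'}\mathbf 1_{I'}\Bigr)\Bigr|\le4\Bigl(\sum_I\mu_I^2\Bigr)^{1/2}\Bigl(\sum_{I'}(\mu'_{I'})^2\Bigr)^{1/2}.\tag{3.5}$$

Each $\sigma_i$ is a maximum of finitely many affine functions with gradients in $Z_0$. Call $w$ *regular* if any two of these affine functions with different gradients take different values at $w$. The other points lie in finitely many hyperplanes. At a regular point, every $\sigma_i$ has a gradient $g_i(w)\in Z_0$.

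We claim that, for regular $w$, the set $\{1,\dots,J\}$ splits into intervals on which $g_i(w)$ is constant, with each vector occurring on at most three intervals.

By (3.1), $h_j=\max\{\ell_n,t_j\}$. Since $t_j$ is nonincreasing in $j$, there is $j_0\ge0$ such that $h_j(w)=\ell_n(w)$ for $j>j_0$ and $h_j(w)=t_j(w)$ for $j\le j_0$. We examine the two parts of the chain in turn.

- Before $h_{j_0}$, the gradient starts as $\nabla\ell_0(w)$. It can change only at an index $j$ with $\ell_j(w)>\ell_{j-1}(w)$, where it becomes $v_j$. The $v_j$ are distinct, so each vector occupies at most two intervals here.
- Along $h_{j_0},\dots,h_0$, the gradient is the maximizer of $\langle\cdot,w\rangle$ over $Z_j$. The sets $Z_j$ are nested, so each vector occupies at most one interval here.

This proves the claim. At most $2n+1$ different vectors occur. If $g_I$ denotes the gradient on the interval $I$, then Lemma 2.4(i) gives

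$$\sum_I\langle g_I,\xi\rangle^2\le3(1+2\kappa)\|\xi\|^2,\quad\forall\xi\in H.\tag{3.6}$$

By continuity, we may assume that $x'$ and $y'$ are regular. Put $\xi=x-x'$ and $\zeta=y-y'$. Then $x'+s\xi$ and $y'+t\zeta$ are regular for all but finitely many $s,t\in[0,1]$. By bilinearity,

$$B(a,b)=\int_0^1\!\!\int_0^1B\Bigl(\bigl(\langle g_i(x'+s\xi),\xi\rangle\bigr)_i,\ \bigl(\langle g_i(y'+t\zeta),\zeta\rangle\bigr)_i\Bigr)\,ds\,dt.$$

By (3.5) and (3.6), the integrand is at most $12(1+2\kappa)\|\xi\|\|\zeta\|\le13\|\xi\|\|\zeta\|$ in absolute value. □

Now let $C$ be the ball of Theorem 3.3. Fix $n>N$ and $d,\gamma,\theta>0$, and run a section method with $N$ rounds on $\theta G$. Put $L_{N+1}=\operatorname{span}\{\hat x_N\}$. For $0\le j\le N+1$, let $E_j$ be the event

$$R\|P_{L_i}v\|\le\gamma\quad\text{for all }1\le i\le j\text{ and all }v\in Z_i.$$

On $E_{N+1}$ we have

$$|\langle v_j,\hat x_N\rangle|\le\gamma,\quad N<j\le n.\tag{3.7}$$

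**Lemma 3.6** (i) *Fix the outcome of the randomness of the method. The data of order $j$ determine whether $E_j$ occurs. If it occurs and $j\le N$, they also determine the first $j$ answers and $L_{j+1}$.*

(ii) *If $\dim H=\infty$ and $\beta\in(0,1)$, there are data such that every $Z_j$ is an infinite orthonormal set and $\Pr(E_{N+1})\ge1-\beta$.*

*Proof* (i) The statement is clear for $j=0$. Assume it for $j-1$. On $E_{j-1}$ the subspace $L_j$ is determined, so $Z_j$ decides whether $E_j$ occurs. If it occurs, then $|\langle v,x\rangle|\le\gamma$ for all $v\in Z_j$ and $x\in C\cap L_j$. By Lemma 3.4(ii), the $j$th answer is determined, and hence so is $L_{j+1}$.

(ii) Let $\{e_k\}$ be an orthonormal sequence. For integers $k_1<\dots<k_n$, take

$$Z_0=\{e_k:k\ge1\},\qquad Z_j=\{e_k:k\ge k_j\},\qquad v_j=e_{k_j}.$$

Suppose that $k_1,\dots,k_{j-1}$ have been chosen, where $j\le N+1$. By (i), the event $E_{j-1}$ and the random subspace $L_j$ on it do not depend on later choices. For every outcome in $E_{j-1}$,

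$$\sum_k\|P_{L_j}e_k\|^2\le\dim L_j<\infty.$$

Hence $\sup_{k\ge k'}\|P_{L_j}e_k\|\to0$ as $k'\to\infty$. We can therefore choose $k_j$ so large that $\Pr(E_{j-1}\setminus E_j)\le\beta/(N+1)$. The indices after $k_{N+1}$ are arbitrary. □

*Proof of Theorem 3.3* Put

$$n=N+1,\qquad d=0.99\,\delta,\qquad\kappa=\frac1{100},\qquad\theta=\frac{\omega(\delta)}{13\delta},\qquad F=\theta G.$$

For any data, Lemma 3.4(i) shows that $F$ is skew, satisfies (H1)-(H4), and has the stated Lipschitz constant. Since $F(y,y)=0$, Lemma 3.5 and (2.1) give

$$F(x,z)-F(x,y)-F(y,z)\le13\theta\min\{\|x-y\|,\delta\}\,\|y-z\|\le\omega(\|x-y\|)\,\|y-z\|.$$

Thus $F\in\mathcal F_\omega$. Also $y^*\in C$, because $1.01\,nd^2\le R^2$.

It suffices to find $\gamma$ and data for which, with probability at least $1-\beta$,

$$\ell_n(\hat x_N)\ge-d/50.\tag{3.8}$$

Indeed, (3.3) then gives

$$\mathrm{Gap}_F(\hat x_N)\ge\theta G(y^*,\hat x_N)\ge0.94\,\theta d^2\ge\tfrac1{15}\,\delta\omega(\delta).\tag{3.9}$$

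In cases (a) and (b), take $\gamma=d/(100n)$. On $E_{N+1}$, inequality (3.7) gives $\ell_n(\hat x_N)\ge-(2n-1)\gamma$, which implies (3.8).

*Case* (a). Apply Lemma 3.6(ii).

*Case* (b). Put $\eta=\gamma^2/(2QR^2)$ and $q=\lceil2n/(\beta\eta)\rceil$. Then $\eta\le\kappa/n$ and $\eta^{-1}=O(QN^3)$. If $c_0$ is large enough, Lemma 2.4(ii) provides an $\eta$-orthogonal set $Z_0\subset H$ with $q^n$ elements.

Let $\dim L\le Q$, and suppose that $s$ vectors $v\in Z_0$ satisfy $R\|P_Lv\|>\gamma$. Lemma 2.4(i) gives $2Q\eta s\le Q(1+s\eta)$, so $s\le1/\eta$.

Draw the remaining data independently of the method. Let $Z_j$ be uniform among the subsets of $Z_{j-1}\setminus\{v_1,\dots,v_{j-1}\}$ with $q^{n-j}$ elements. Let $v_j$ be its first element in a fixed ordering of $Z_0$. Given the earlier data, any particular vector belongs to $Z_j$ with probability at most $2/q$.

Condition on the randomness of the method and on the data of order $j-1$. On $E_{j-1}$ this fixes $L_j$, by Lemma 3.6(i). Therefore

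$$\Pr(E_{j-1}\setminus E_j)\le\frac2{q\eta}\le\frac\beta n.$$

Thus $\Pr(E_{N+1})\ge1-\beta$ on average over the finitely many possible data. The same bound then holds for at least one fixed choice of data.

*Case* (c). Take $\gamma=0$. Let $Z_0=\dots=Z_n$ consist of the $100n+1$ vertices of a regular simplex inscribed in the unit sphere of a subspace of dimension $100n$. Distinct vertices have inner product $-1/(100n)$. The vertices sum to zero, so $t_0\ge0$.

Let $x_j$ be the $j$th query, and put $x_n=\hat x_N$. Choose distinct vectors $v_1,\dots,v_n$ in turn, so that $\langle\cdot,x_j\rangle$ attains its maximum over $Z_0$ on $\{v_1,\dots,v_j\}$. Then

$$\ell_j(x_j)=t_0(x_j)=h_j(x_j).$$

By Lemma 3.4(ii), later choices do not affect the $j$th answer, so this recursion is well defined. Finally, $\ell_n(\hat x_N)=t_0(\hat x_N)\ge0$, which implies (3.8). □

In Theorem 3.3 the bifunction depends on $N$. The next result shows that a single bifunction is almost as hard for infinitely many $N$.

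**Theorem 3.7** *Let $\dim H=\infty$, let $C$, $\omega$, $\beta$ be as in Theorem 3.3, and put $\delta_N=R/\sqrt{N+1}$. Let a section method, possibly random, return a point $\hat x_N$ after every round, and let $0<a_N\to0$. Then there is a skew $F\in\mathcal F_\omega$ such that, with probability at least $1-\beta$,*

$$\mathrm{Gap}_F(\hat x_N)\ge a_N\,\delta_N\,\omega(\delta_N)\quad\text{for infinitely many }N.$$

*Proof* Choose $N_1<N_2<\cdots$ with $a_{N_i}\le8^{-i}/15$, and choose mutually orthogonal infinite-dimensional closed subspaces $H_i$. Put $\rho_i=2^{-i}\delta_{N_i}$. Build $G_i$ and $y_i^*$ from an orthonormal sequence in $H_i$, as in Lemma 3.6(ii), with

$$n_i=N_i+1,\qquad d_i=0.99\,\rho_i,\qquad\gamma_i=\frac{d_i}{100n_i},\qquad\theta_i=\frac{\omega(\rho_i)}{13\rho_i}.$$

As above, each $\theta_iG_i$ is skew, belongs to $\mathcal F_\omega$, and is Lipschitz with constant $\frac2{13}\omega(R)$. The same is therefore true of $F=\sum_{i\ge1}2^{-i}\theta_iG_i$. Since $\|y_i^*\|\le2^{-i}R$, the point $y^*=\sum_iy_i^*$ lies in $C$.

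We may enlarge each $L_{j+1}$ so that it contains $\hat x_j$. Now run the induction of Lemma 3.6 for all $i$ together. At stage $j$, choose the index $k_j$ of every $G_i$ with $n_i\ge j$. Take it so large that the probability that all conditions of earlier stages hold, but $R\|P_{L_j}v\|\le\gamma_i$ fails for some $v$ in the set $Z_j$ of $G_i$, is at most $\beta2^{-i-j}$.

When all conditions up to stage $j$ hold, the $j$th answer is determined by the indices chosen so far. This follows from Lemma 3.4(ii) for the terms with $n_i\ge j$, while the other terms are already completely specified. Hence the induction continues, and all conditions hold with probability at least $1-\beta$. On this event, (3.8) holds for $G_i$ at $\hat x_{N_i}$, for every $i$.

The sets $Z_j$ of $G_i$ are infinite and orthonormal. Hence its functions satisfy $t_j\ge-2j\gamma_i$ and $\ell_j\ge-d_i$ everywhere, with equality at $y_i^*$. Thus $y_i^*$ minimizes every member of the chain, and (3.2) gives $G_i(y^*,\cdot)=G_i(y_i^*,\cdot)\ge0$.

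We may therefore discard all terms of $F(y^*,\hat x_{N_i})$ except the $i$th. By the computation in (3.9) and by (2.1),

$$\mathrm{Gap}_F(\hat x_{N_i})\ge\frac{2^{-i}}{15}\rho_i\omega(\rho_i)\ge\frac{8^{-i}}{15}\delta_{N_i}\omega(\delta_{N_i})\ge a_{N_i}\delta_{N_i}\omega(\delta_{N_i}).$$

□

## 4 Applications

In this section, $\dim H=\infty$, $C=\{x:\|x\|\le R\}$, and $\beta\in(0,1)$. Let $\mathcal L_M$ be the class of bifunctions satisfying (H1)-(H4) whose sections $F(x,\cdot)$ are $M$-Lipschitz. Such a section extends to a convex $M$-Lipschitz function on $H$, so it has a subgradient $g(x)$ at $x$ with $\|g(x)\|\le M$.

A constant modulus in Theorem 3.3 answers the first question of the introduction.

**Theorem 4.1** *For $F\in\mathcal L_M$, the average of $N$ iterates of the subgradient projection method has gap at most $MR/\sqrt N$. For every section method with $N$ rounds, possibly random, there is a skew $F\in\mathcal L_M$ such that, with probability at least $1-\beta$,*

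$$\mathrm{Gap}_F(\hat x_N)\ge\frac{2MR}{5\sqrt{N+1}}.$$

*Proof* The first statement is classical [12]. Let $x_0=0$ and $x_{k+1}=P_C(x_k-\lambda g(x_k))$, where $\lambda=R/(M\sqrt N)$. For $z\in C$,

$$F(z,x_k)\le\langle g(x_k),x_k-z\rangle\le\frac{\|x_k-z\|^2-\|x_{k+1}-z\|^2}{2\lambda}+\frac{\lambda M^2}2.$$

Average over $k<N$ and use (H4). For the second statement, apply Theorem 3.3 with $\omega\equiv13M/2$. □

Next consider a payoff $\Phi(x,y)$ on $C\times C$ that is convex in $x$, concave in $y$, and $M$-Lipschitz in each variable. In round $j$ the players choose $x_j,y_j\in C$ and then observe the whole functions $\Phi(x_j,\cdot)$ and $\Phi(\cdot,y_j)$. Their rules may be random and coordinated.

**Theorem 4.2** (i) *For any such rules, and any rule for returning a pair $(\hat x,\hat y)\in C\times C$ after $N$ rounds, there is such a payoff for which, with probability at least $1-\beta$,*

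$$\sup_{y\in C}\Phi(\hat x,y)-\inf_{x\in C}\Phi(x,\hat y)\ge\frac{2MR}{5\sqrt{N+1}}.$$

(ii) *For any such rules, there is such a payoff for which, with probability at least $1-\beta$, the sum of the two regrets satisfies*

$$\sup_{y\in C}\sum_{j=1}^N\Phi(x_j,y)-\inf_{x\in C}\sum_{j=1}^N\Phi(x,y_j)\ge\frac{2MRN}{5\sqrt{N+1}}.$$

*Proof* For skew $F\in\mathcal L_M$, put $\Phi(x,y)=F(y,x)$. The rules define a section method with $L_j=\operatorname{span}\{x_j,y_j\}$ and output $\hat x$. The left side in (i) equals $\mathrm{Gap}_F(\hat x)+\mathrm{Gap}_F(\hat y)$, so (i) follows from Theorem 4.1. For (ii), apply (i) to the averages of the $x_j$ and the $y_j$, and use convexity and concavity. □

For smooth payoffs, optimistic learning rules keep the sum of the regrets bounded [21]. By (ii), this does not extend to Lipschitz payoffs, even when entire loss functions are observed.

Finally, we answer the second question of the introduction, on the cost of the first line of (1.2).

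**Theorem 4.3** *Let $r>0$ and $R\ge rM$. For $F\in\mathcal L_M$, a projection method using $N$ subgradients computes $T_r0$ within distance $2rM/\sqrt{N+1}$. For every section method with $N$ rounds, possibly random, there is a skew $F\in\mathcal L_M$ such that, with probability at least $1-\beta$,*

$$\|\hat x_N-T_r0\|\ge\frac{rM}{10\sqrt N}.$$

*Proof* Write $p=T_r0$. Taking $y=0$ in (1.1) gives $\|p\|\le rM$. Define

$$x_0=0,\qquad w_k=x_k+rg(x_k),\qquad x_{k+1}=P_C\Bigl(x_k-\frac{w_k}{k+2}\Bigr).$$

By induction $\|x_k\|\le rM$, so $\|w_k\|\le2rM$. From (H2) and (1.1),

$$\langle w_k,x_k-p\rangle\ge rF(p,x_k)+\langle x_k,x_k-p\rangle\ge\|x_k-p\|^2.$$

Consequently,

$$\|x_{k+1}-p\|^2\le\frac k{k+2}\|x_k-p\|^2+\frac{4r^2M^2}{(k+2)^2}.$$

Induction gives $\|x_k-p\|^2\le4r^2M^2/(k+1)$, which is the upper bound.

For the lower bound, apply Lemma 3.6(ii) with

$$n=2N,\qquad d=\frac{rM}{2N},\qquad\gamma=\frac d{100n},\qquad\theta=\frac Nr,\qquad\kappa=0.$$

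Then $F=\theta G\in\mathcal L_M$ and $\|y^*\|^2=nd^2\le R^2$. By (1.1) and (3.3),

$$\theta\bigl(d^2+2d\,\ell_n(p)\bigr)\le F(y^*,p)\le\frac{\langle y^*-p,p\rangle}r\le\frac{\|y^*\|^2}{4r}=\frac{\theta d^2}2.$$

Thus $\ell_n(p)\le-d/4$, so $\langle v_j,p\rangle\le-d/4+2(n-1)\gamma$ for every $j$. On $E_{N+1}$, inequality (3.7) gives

$$\langle v_j,\hat x_N-p\rangle\ge\frac d4-2n\gamma\ge\frac d5,\quad N<j\le2N.$$

These $N$ vectors are orthonormal, so $\|\hat x_N-p\|\ge d\sqrt N/5=rM/(10\sqrt N)$. □

Hence, in this setting, evaluating one resolvent to a small accuracy $\varepsilon$ requires on the order of $r^2M^2/\varepsilon^2$ auxiliary problems in the worst case.

**Remark 4.4** Condition (1.3) restricts only the coupling between the variables, and the sections of $G$ are not differentiable. Theorem 3.3 therefore makes no claim about the smaller class of saddle functions with Hölder continuous gradients. We have not determined the best constants, or the optimal rate in dimensions below those in (b) and (c).

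## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
2. Bigi, G, Castellani, M, Pappalardo, M, Passacantando, M: Existence and solution methods for equilibria. Eur. J. Oper. Res. **227**, 1-11 (2013)
3. Cohen, G: Auxiliary problem principle extended to variational inequalities. J. Optim. Theory Appl. **59**, 325-333 (1988)
4. Mastroeni, G: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289-298. Kluwer Academic (2003)
5. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
6. Yao, Z, Liou, YC, Zhu, LJ, Lo, CH, Wu, CC: Strong convergence theorems for fixed point problems, variational inequality problems, and equilibrium problems. J. Inequal. Appl. (2015)
7. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747-756 (1976)
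8. Flåm, SD, Antipin, AS: Equilibrium programming using proximal-like algorithms. Math. Program. **78**, 29-41 (1997)
9. Quoc, TD, Muu, LD, Nguyen, VH: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749-776 (2008)
10. Nemirovski, A: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitcontinuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229-251 (2004)
11. Stonyakin, F, et al.: Inexact model: a framework for optimization and variational inequalities. Optim. Methods Softw. **36**, 1155-1201 (2021)
12. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Nemirovski, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
14. Ouyang, Y, Xu, Y: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1-35 (2021)
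15. Zhang, J, Hong, M, Zhang, S: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. **194**, 901-935 (2022)
16. Hazan, E, Koren, T: The computational power of optimization in online learning. In: Proc. STOC (2016). arXiv:1504.02089
17. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
18. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
19. Nemirovski, A: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451-463 (1994)
20. Hanneke, S, Livni, R, Moran, S: Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In: Proc. COLT (2021). arXiv:2102.01646
21. Rakhlin, A, Sridharan, K: Optimization, learning, and games with predictable sequences. In: Advances in Neural Information Processing Systems 26 (2013)
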